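# Shift-Invariant Local Scatter for Manifold Recovery under Unknown Gaussian Noise and a Lower Mass Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph embedding methods look for a manifold, or a set of class centers, hidden in high-dimensional data. Under strong anisotropic noise they face a circular problem: neighbors should be found in the noise metric, and that metric is estimated from neighbors. We show how to break this circle. The data are a latent vector in $\mathbb R^d$ plus independent Gaussian noise with an unknown positive definite covariance. We assume only that every point of the latent support has mass at least $w$ within distance $r\le1$ in the noise metric. With $\exp((\log(d/w)+1/\varepsilon)^{O(1)})$ samples and operations, our algorithm recovers the noise covariance to relative Frobenius error $\varepsilon$, the support to Hausdorff distance $O(r)+\varepsilon$ in the noise metric, and the data density to Kullback–Leibler divergence $O(r^2)+\varepsilon$. For fixed $\varepsilon$ the cost is quasi-polynomial in $d/w$. No smoothness, separation or labels are needed. The exponent is large, so the result is theoretical.

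## 1 Introduction

Many embedding methods compare the local scatter of the data with its global scatter. In linear discriminant analysis (LDA), labels supply the local scatter. In locality preserving projections (LPP) [16], a neighborhood graph supplies it. Nie, Cai and Huang [19] made this local and global reading of LPP explicit. They pointed out that weighted scatter should be formed with a shift-invariant Laplacian, and they relaxed the linear embedding to follow the manifold more closely.

Such methods optimize over a given graph. They leave open whether the manifold can be found efficiently at all when noise makes the graph unreliable. In $d$ dimensions, noise moves each point by about $\sqrt d$ noise units, so nearest neighbors may carry almost no information. If the noise covariance is unknown, directions of large variance need not carry signal either.

We answer this question for Gaussian noise, assuming that no part of the latent support has very small mass. At any fixed accuracy, the noise covariance, the latent support and the data density can all be learned in time quasi-polynomial in the dimension and the inverse mass bound. The result covers manifolds with a density bounded below, unions of intersecting manifolds, and Gaussian mixtures with a common covariance, weights bounded below and arbitrary overlap. We know of no earlier algorithm that recovers the covariance or the support in this generality at a cost subexponential in both parameters.

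The main tool is the Laplacian of [19], used with signed weights. Exponential weights shift Gaussian noise without changing its covariance, and this Laplacian ignores the shift. Signed polynomial weights let us simulate exponential weights that are far too strong to apply directly.

## 2 Shift-Invariant Scatter Revisited

### 2.1 Review of Related Methods

Genovese et al. [14] studied manifold estimation under known Gaussian noise and found logarithmic rates. Fefferman et al. [11] fit manifolds under large isotropic noise, with reach and exposedness conditions. Unknown noise was treated in one dimension by Matias [18], and for noise with independent blocks in [12,6]. These last works study statistical rates in fixed dimension.

For Gaussian mixtures with known covariance, density estimation is possible in quasi-polynomial time [8,13], and recently in polynomial time [10]. Our mass condition is of the kind used in [13]. Density estimators for unknown covariances [7,23] allow the components to differ, but their guarantees depend on a bound on the condition number.

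For an arbitrary unknown common covariance and weights at least $w$, Buhai and Steurer [4] gave a quasi-polynomial partial clustering of separated mixtures. Anderson et al. [1] cluster separated mixtures fully in time $d^{O(\log^2(1/w))}f(1/w)$, with a triply exponential bound on $f$. Statistical rates for a fixed number of components appear in [22,5]. Several of these results depend better than ours on $\varepsilon$, or on $d$ for fixed $w$.

We borrow several ideas. Reweighted covariances are used in [3,15,21]. The growth of the Laplace transform identifies a noise variance in [18]. Hermite polynomials remove Gaussian noise from moments in [22]. Waiting for a random vector to correlate with a hidden direction is used in [2], and repeated preconditioning in [17].

### 2.2 Shift-Invariant Property

Let $X=[x_1,\dots,x_n]$, and let $Q$ be diagonal with $\mathbf 1^TQ\mathbf 1\ne0$. The Laplacian of [19] is
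$$L_q=Q-\frac{Q\mathbf 1\mathbf 1^TQ}{\mathbf 1^TQ\mathbf 1}.$$
The matrix $XL_qX^T/\mathbf 1^TQ\mathbf 1$ is the weighted covariance of the data. It is shift invariant, even if some weights are negative.

For $\xi\sim N(0,\Sigma)$, completing the square gives
$$\mathbb E[e^{\theta^T\xi}g(\xi)]=e^{\theta^T\Sigma\theta/2}\,\mathbb E\,g(\xi+\Sigma\theta).\tag{1}$$
Suppose $x=\mu+\xi$ with $\mu$ bounded and independent of $\xi$, and apply the *tilt* $Q_{jj}=e^{\theta^Tx_j}$. By (1), the weighted covariance tends to $\Sigma$ plus a reweighted covariance of $\mu$. Every tilt therefore bounds $\Sigma$ from above. A strong tilt along $v$ pushes $\mu$ to the edge of its support, which makes the bound nearly tight along $v$.

There are exponentially many directions $v$, however. We will use random tilts that are so long that each serves a given $v$ with inverse quasi-polynomial probability. Their exponential weights have enormous variance, so we reach them by analytic continuation. This works once $\mu$ is confined to a small ball, and we learn the required locality from the same scatter matrices.

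## 3 Manifold Recovery under Unknown Noise

We observe independent copies of
$$x=\mu+\xi\in\mathbb R^d,\qquad \mu\sim\nu,\quad \xi\sim N(0,\Sigma),$$
where $\mu$ and $\xi$ are independent, and both $\nu$ and $\Sigma\succ0$ are unknown. Let $S$ be the support of $\nu$ and $p$ the density of $x$. Write $|y|$ for the Euclidean norm, $|y|_\Sigma=(y^T\Sigma^{-1}y)^{1/2}$ for the noise norm, and $\|\cdot\|_*$ for the trace norm.

**Definition 1.** The law $\nu$ is *$(r,w)$-thick* if $\nu\{\mu:|\mu-a|_\Sigma\le r\}\ge w$ for every $a\in S$.

We count operations on real numbers, including elementary functions, eigendecompositions and random draws.

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $r\in[0,1]$, $w,\varepsilon\in(0,1/2]$, and samples whose latent law is $(r,w)$-thick, it uses at most*
$$\exp\big((\log(d/w)+1/\varepsilon)^C\big)$$
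*samples and operations. With probability at least $0.9$ it returns*

(a) *a matrix $\hat\Sigma$ with $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\varepsilon$;*

(b) *a finite set $\hat S$ within Hausdorff distance $46r+\varepsilon$ of $S$ in the norm $|\cdot|_\Sigma$;*

(c) *a mixture $\hat p$ of the densities $N(y,\hat\Sigma)$, $y\in\hat S$, with $\mathrm{KL}(p\,\|\,\hat p)\le Cr^2+\varepsilon$.*

The cost depends on $\nu$ and $\Sigma$ only through $w$. We describe two special cases and two limits.

**Manifolds.** Suppose every Euclidean ball of radius $s\le D$ centered in $S$ has mass at least $(s/D)^m$. This holds, for some $D$, for a density bounded below on a finite union of compact smooth $m$-dimensional manifolds. If $\Sigma\succeq\sigma^2I$ with $0<\sigma\le D$, then $\nu$ is $(r,(r\sigma/D)^m)$-thick. Given $m,D,\sigma$, the set $S$ is therefore recovered to $\varepsilon$ noise units at cost $\exp((m\log\frac{D}{\sigma\varepsilon}+\log d+1/\varepsilon)^{O(1)})$.

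**LDA without labels.** A mixture $\sum_jw_jN(\mu_j,\Sigma)$ with all $w_j\ge w$ is $(0,w)$-thick. The theorem recovers its set of means, its density and its within-class scatter, however much the classes overlap. In particular, $Tr(W^T\hat\Sigma W)$ is within a factor $1\pm\varepsilon$ of $Tr(W^T\Sigma W)$ for all $W$ at once. So the supervised ratio of within-class to total scatter can be approximately minimized without labels.

**Dependence on $d$ and $w$.** Part (a) distinguishes $N(0,I)$ from a uniform $k$-component mixture with covariance $I-vv^T/2$, where $|v|=1$. For large $k$ and $d\ge(\log k\log d)^2$, a statistical query algorithm for this task needs $2^{d^{\Omega(1)}}$ queries or accuracy $d^{-\Omega(\log k)}$ [9]. A cost polynomial in $d/w$ is thus impossible in that model.

**Dependence on $\varepsilon$.** Part (b) needs exponentially many samples in $1/\varepsilon$, even for $d=1$ and known $\Sigma=1$, by a standard moment argument. Let $\nu_n$ be uniform on the $n$ Chebyshev nodes in $[-1,1]$. For odd $n$, the laws $\nu_n$ and $\nu_{n+1}$ are $(0,\frac1{n+1})$-thick, and their supports are at Hausdorff distance at least $\frac1{n+1}$. Their moments of order below $2n$ agree, by Gauss–Chebyshev quadrature. The Hermite expansion then bounds the squared $L^1$ distance between the data densities by $\sum_{j\ge2n}4/j!$. Distinguishing them takes $\Omega(\sqrt{(2n)!})$ samples.

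## 4 Tilted Local Scatter

Through §5.3 we assume $\Sigma\preceq I$, and §5.4 removes this assumption. Fix $\ell\ge\max\{\ell_0,\log d,\log(1/w)\}$, where $\ell_0$ is a large absolute constant. "With high probability" means with failure probability $O(e^{-2\ell})$. Each step uses fresh samples, and counts are rounded up.

### 4.1 Local Weights

Since $\Sigma\preceq I$, each closed Euclidean ball $B(a,r)$ with $a\in S$ has mass at least $w$. Let $S_0\subseteq S$ be a maximal set with pairwise distances greater than 2. The unit balls around its points are disjoint, so $|S_0|\le1/w$. Every point of $S$ is within 2 of $S_0$, so $S$ is compact.

For a finite set $U=-U$ of unit vectors, put $\|y\|_U=\max_{u\in U}u^Ty$.

**Definition 2.** Let $\ell^7\le h\le R\le e^{3\ell}$. Such a set $U$ is an *$(h,R)$-window* if it contains the coordinate vectors, $|U|\le e^{\ell^3}$, and
$$a,a'\in S,\ \ \|a-a'\|_U\le2h\quad\Longrightarrow\quad|a-a'|\le R.$$

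Windows are constructed in §5.3. Fix one, and fix parameters with
$$K\ge\ell^6,\qquad0<\tau\le1,\qquad h^2\ge\ell^7K/\tau.\tag{2}$$
Then $d,R,K$ and $1/\tau$ are all $e^{O(\ell)}$. A union bound gives $\Pr(\|\xi\|_U>h/16)\le e^{-\ell^3}$.

Draw $e^{2\ell}$ samples $x_0=\mu_0+\xi_0$, called *anchors*. With high probability, every anchor has $\|\xi_0\|_U\le h/16$, and each unit ball around a point of $S_0$ contains some $\mu_0$. Then every point of $S$ is within 3 of some $\mu_0$. We fix such anchors.

All our computations commute with shifts, so when analyzing an anchor we place the origin at its $\mu_0$. Define
$$\beta=\frac{4\ell^3}{h},\qquad V(x)=\sum_{u\in U}e^{\beta(u^T(x-x_0)-h)},\qquad\phi=e^{-V}.$$
Let $\mathcal N$ be the event $\|\mu\|_U\le2h$, on which $|\mu|\le R$. By (1),
$$\mathbb E[1_{\mathcal N}\phi(x)e^{\theta^Tx}]=e^{\theta^T\Sigma\theta/2}F(\theta),\qquad F(\theta):=\mathbb E[1_{\mathcal N}e^{\theta^T\mu}\phi(x+\Sigma\theta)].$$
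The covariance of $x$ under the weight $1_{\mathcal N}\phi(x)e^{\theta^Tx}$ is therefore
$$H(\theta)=\Sigma+\nabla^2\log F(\theta).\tag{3}$$

Call $\theta$ *regular* if
$$\|\Sigma\theta\|_U\le K/h\quad\text{and}\quad\mathbb E[1_{\mathcal N}e^{2|\theta^T\mu|}]\le e^K.$$
Call $a\in S$ *inner* if $\|a\|_U\le h/2+3$. Suppose $a$ is inner, $\theta$ is regular, $\mu\in B(a,r)$ and $\|\xi\|_U\le h/16$. Then $\mathcal N$ holds and $\|x+\Sigma\theta-x_0\|_U\le3h/4$, so $V(x+\Sigma\theta)\le1$. Hence
$$F(\theta)\ge\tfrac1{2e}\,\mathbb E[1_{B(a,r)}(\mu)e^{\theta^T\mu}].\tag{4}$$
For every vector $g$, the Cauchy–Schwarz inequality also gives
$$\mathbb E[1_{B(a,r)}(\mu)e^{g^T\mu}]\ge w^2\big/\mathbb E[1_{\mathcal N}e^{|g^T\mu|}].\tag{5}$$

**Lemma 1.** *If $\theta$ is regular, then $F(\theta)\ge e^{-2K}$ and*
$$H(\theta)=\Sigma+E+Z,\qquad E\succeq0,\quad Tr(E)\le3R^2,\quad\|Z\|_*\le\tau/2.$$
*The local mean $\nabla\log F(0)$ is within $4\beta K$ of the convex hull of $S\cap B(0,R)$.*

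**Proof:** The first claim follows from (4) and (5) with $a=0$. Let $\pi$ be the law of $(\mu,\xi)$ reweighted by the integrand of $F(\theta)$. Evaluate $V$ and its derivatives at $x+\Sigma\theta$. Then $\mathbb E_\pi e^V\le e^K/F(\theta)\le e^{3K}$. As $\log^2$ is concave on $[e,\infty)$, Jensen's inequality gives $\mathbb E_\pi(V+1)^2\le(4K)^2$. Differentiating,
$$\nabla\log F=\mathbb E_\pi[\mu-\Sigma\nabla V],\qquad\nabla^2\log F=\mathrm{Cov}_\pi(\mu-\Sigma\nabla V)-\Sigma\,\mathbb E_\pi[\nabla^2V]\,\Sigma.$$
We have $|\nabla V|\le\beta V$, $\nabla^2V\succeq0$ and $Tr(\nabla^2V)=\beta^2V$. By (2), the covariance has trace at most $2R^2+32\beta^2K^2\le3R^2$, and the last term has trace norm at most $4\beta^2K\le\tau/2$. The gradient formula at $\theta=0$ gives the final claim. □

### 4.2 Long Tilts with Signed Weights

A *pilot with bound $T$*, where $1\le T\le4R^2$, is a known pair $(c,\Sigma_0)$ with $\Sigma_0$ symmetric, $|c-\mu_0|\le2R$ and $\|\Sigma_0-\Sigma\|_*\le T$. Call $\theta$ *tame* if it is regular and
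$$|\theta|\le e^\ell K,\qquad|\theta^Tc|+|\theta^T(\Sigma-\Sigma_0)\theta|\le K.$$
For complex $\zeta$ and $k=0,1,2$, define
$$e_\zeta(x)=\exp\big(\zeta\theta^T(x-c)-\zeta^2\theta^T\Sigma_0\theta/2\big),\qquad G_k(\zeta)=\mathbb E[1_{\mathcal N}\phi(x)e_\zeta(x)(x-c)^{\otimes k}].$$
Let $P_\zeta(x)$ be the Taylor polynomial of $e_\zeta(x)$ at $\zeta=0$ of degree $n=\lceil\ell K\rceil$. Let $\hat G_k(\zeta)$ be the average of $\phi(x)P_\zeta(x)(x-c)^{\otimes k}$ over $e^{\ell^3K}$ samples. Our estimate of $H(\theta)$ is
$$\hat H(\theta)=\frac{XL_qX^T}{\mathbf 1^TQ\mathbf 1},\qquad Q_{jj}=\phi(x_j)P_1(x_j).$$

**Lemma 2.** *Let $\theta$ be tame. With probability at least $1-\exp(-e^K)$, we have $\|\hat G_k(\zeta)-G_k(\zeta)\|_F\le e^{-\ell K/2}$ for $k\le2$ and $\zeta\in\{1,\mathrm i\}$, and $\|\hat H(\theta)-H(\theta)\|_*\le\tau/2$.*

**Proof:** There are three errors to bound.

*Truncation.* For real $\zeta$, (1) gives
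$$G_k(\zeta)=e^{-\zeta\theta^Tc+\zeta^2\theta^T(\Sigma-\Sigma_0)\theta/2}\;\mathbb E\big[1_{\mathcal N}e^{\zeta\theta^T\mu}\phi(x+\zeta\Sigma\theta)(x+\zeta\Sigma\theta-c)^{\otimes k}\big].\tag{6}$$
The function $\phi$ is entire. For real $x,y$,
$$|\phi(x+\mathrm iy)|\le1\quad\text{whenever }\beta\|y\|_U\le1,\tag{7}$$
because every term of $V$ then has positive real part. Since $3\beta K/h\le1$, both sides of (6) are holomorphic for $|\zeta|<3$, so they agree there. Tameness gives $\|G_k(\zeta)\|_F\le e^{O(K)}$ for $|\zeta|\le2$. By Cauchy's estimate, replacing $e_\zeta$ by $P_\zeta$ changes $G_k$ by at most $2^{-n}e^{O(K)}$ on $|\zeta|=1$.

*Distant points.* Put $s=1+|\theta^T(x-c)|+|\theta^T\Sigma_0\theta|^{1/2}$. Cauchy's estimate on the circle of radius $1/s$ gives $|P_\zeta(x)|\le5(n+1)s^n$ for $|\zeta|=1$. Also $s\le e^{O(\ell)}(1+|x-x_0|)$. Since $U$ contains the coordinate vectors,
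$$\phi(x)^{1/2}\le\exp\big(2\ell^3-|x-x_0|/(h\sqrt d)\big).$$
Each summand of $\hat G_k$ therefore has norm at most $e^{O(\ell^2K)}\phi(x)^{1/2}$.

Outside $\mathcal N$, some $u\in U$ has $u^T\mu>2h$. Unless $u^T\xi<-7h/16$, this gives $V(x)\ge e^{\beta h/2}\ge h^2$. So $\mathbb E[1_{\mathcal N^c}\phi^{1/2}]\le2e^{-h^2/11}$. Omitting $1_{\mathcal N}$ changes the expectation by at most $e^{O(\ell^2K)-h^2/11}\le e^{-\ell K}$, by (2).

*Sampling.* The summands are bounded by $e^{O(\ell^2K)}$. Hoeffding's inequality bounds the sampling error by $e^{-\ell K}$ with the stated probability.

Finally, $H=G_2/G_0-G_1G_1^T/G_0^2$ at $\zeta=1$, and the same formula holds with hats. We have $G_0(1)\ge e^{-3K}$ by Lemma 1 and (6). Thus $\|\hat H-H\|_*\le e^{O(K)-\ell K/2}\le\tau/2$. □

At $\theta=0$ the weights are just $\phi(x_j)$, and no pilot is needed. By Lemmas 1 and 2, the weighted sample mean $\hat c$ is then within $5\beta K\le R$ of the convex hull of $S\cap B(\mu_0,R)$. So $(\hat c,\hat H(0))$ is a pilot with bound $4R^2$. We call it the *basic pilot* of the anchor.

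**Lemma 3.** *Let $\theta\sim N(0,t^2I)$, $\lambda\ge\ell^2$ and $K\ge\ell(\lambda tR+\lambda^2t^2T)$. Then $\theta$ is tame with probability at least $1-e^{-\lambda^2/4}$.*

**Proof:** Consider the vectors $\Sigma u$ for $u\in U$, the points of $S_0$, the vector $c$, and an orthonormal eigenbasis of $\Sigma-\Sigma_0$. Except with probability $4e^{\ell^3-\lambda^2/2}$, each such vector $y$ satisfies $|\theta^Ty|\le\lambda t|y|$. This gives every condition except the exponential moment.

Write $\mu=a+\mu'$, where $a$ is a nearest point of $S_0$ and $|\mu'|\le2$. The function $\theta\mapsto\log\mathbb E_\mu e^{2|\theta^T\mu'|}$ is 4-Lipschitz. By Jensen's inequality its mean is at most $1+8t^2$. By Gaussian concentration, it is at most $1+8t^2+4\lambda t$ except with probability $e^{-\lambda^2/2}$. On $\mathcal N$ we have $2|\theta^Ta|\le2\lambda t(R+2)$. These two bounds sum to at most $K$. □

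### 4.3 From Local Scatter to Global Information

Suppose each anchor has a pilot with bound $T$. Let $b\ge1/R$ satisfy
$$K\ge\ell^2(bR+b^2T+\ell^4).\tag{8}$$
For each anchor, draw $\exp(b^2R^2/2+\ell^2)$ vectors $\theta\sim N(0,R^{-2}I)$. Let $\mathcal H_b$ be the list of all resulting matrices $\hat H(\theta)$.

**Lemma 4.** *With high probability, the following statements hold.*

(i) *Every $\hat H\in\mathcal H_b$ equals $\Sigma+E+Z$ with $E\succeq0$, $Tr(E)\le3R^2$ and $\|Z\|_*\le\tau$.*

(ii) *For every unit vector $v$,*
$$\min_{\hat H\in\mathcal H_b}v^T(\hat H-\Sigma)v\le\frac{4r}b+\frac{28\ell}{b^2}+3\tau.$$

(iii) *For every unit vector $v$ and all $a,a'\in S$ with $\|a-a'\|_U\le h/2$,*
$$\max_{\hat H\in\mathcal H_b}v^T(\hat H-\Sigma)v\ge\frac{v^T(a-a')-2r}b-\frac{7\ell}{b^2}-3\tau.$$

**Proof:** Apply Lemma 3 with $\lambda=2bR+\ell^2$. By a union bound, all drawn vectors are tame and satisfy the conclusion of Lemma 2, with high probability. Lemma 1 then gives (i).

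Fix an anchor and a unit vector $v$. Write $\theta=g+sv$, where $g\perp v$ and $s\sim N(0,R^{-2})$ are independent. With probability at least $1/2$,
$$\|\Sigma g\|_U\le\ell^2/R\quad\text{and}\quad\mathbb E_\mu[1_{\mathcal N}e^{2|g^T\mu|}]\le60.$$
Here we use a union bound and Markov's inequality, as the second quantity has mean at most $2e^2$. Fix such a $g$. Then $g+sv$ is regular for all $|s|\le b$.

Put $f(s)=\log F(g+sv)$. By (3) and Lemma 1, $f''(s)=v^T(H(g+sv)-\Sigma)v$ and $|f''|\le4R^2$ on $[-b,b]$. From $\phi\le1$, (4) and (5),
$$f(s)\le s\max_{a\in S}v^Ta+\log60\quad(s\ge0),$$
$$f(s)\ge s\,v^Ta-|s|r-3\ell\quad(a\text{ inner},\ |s|\le b).$$
For some anchor, a maximizer of $v^Ta$ over $S$ is inner. For that anchor,
$$\frac{f(0)-2f(b/2)+f(b)}{(b/2)^2}\le\frac{4r}b+\frac{28\ell}{b^2}.\tag{9}$$
For any anchor, let $\omega(v)$ be the maximum of $v^T(a-a')$ over its inner points. Then
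$$\frac{f(-b)-2f(0)+f(b)}{b^2}\ge\frac{\omega(v)-2r}b-\frac{7\ell}{b^2}.\tag{10}$$

Each left side is the mean of $f''$ under a triangular probability density, supported in $[-b,b]$ and bounded by $2/b$. By Markov's inequality, a variable bounded by $4R^2$ in absolute value is at most its mean plus $\tau$ with probability at least $\tau/(9R^2)$. The same bound holds for being at least its mean minus $\tau$. So $f''(s)$ meets the bound in (9), or in (10), up to $\tau$ on a set of length at least $b\tau/(18R^2)$.

One draw of $\theta$ thus succeeds with probability at least $e^{-b^2R^2/2-O(\ell)}$. All draws fail with probability at most $\exp(-e^{\ell^2-O(\ell)})$. This allows a union bound over the anchors and a $\tau/(10R^2)$-net of the sphere, which has $\exp(e^{O(\ell)})$ points. Passing to arbitrary $v$ costs $\tau$, by (i) and because $\omega$ is $2R$-Lipschitz. Replacing $H$ by $\hat H$ costs $\tau/2$. This proves (ii). It also proves (iii), since $a$ and $a'$ are both inner for an anchor with $|\mu_0-a|\le3$. □

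We will extract directions from these matrices as follows. Let $E\succeq0$, let $Z$ be symmetric with operator norm at most $\eta$, and let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $E+Z$. Weyl's inequality $\lambda_j(E+Z)\le\lambda_j(E)+\eta$ gives, for unit $v$,
$$v^T(E+Z)v\le\eta+Tr(E)\max_j(u_j^Tv)^2.\tag{11}$$

## 5 New Recovery Algorithm

### 5.1 Proposed Algorithm

Algorithm 1 first merges the upper bounds on $\Sigma$ by a convex program. It then builds candidate points that cover $S$, and uses imaginary tilts to discard those far from $S$.

---

**Algorithm 1.** Recovery when $\Sigma\preceq I$

**Input:** samples, $r$, $\ell$. Put $\rho=r+1/\ell$, $t=\sqrt\ell/\rho$, $T=4\ell^{24}$ and $\Lambda=3\ell^{164}$.

1. Compute a small $(\ell^{11},\ell^{12})$-window and a large $(\ell^{80},\ell^{81})$-window by §5.3. Draw one set of anchors for both.
2. Compute the basic pilots in the small window, with $K=\ell^6$ and $\tau=\ell^{-5}$. Let $\Sigma_0$ be one of their matrices. From now on use the large window, with $K=\ell^{117}$ and $\tau=\ell^{-33}$.
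3. Using these pilots, compute $\mathcal H_b$ for $b=\ell^{33}$ and $b=\ell^2$.
4. Let $\hat\Sigma$ minimize $\|M-\Sigma_0\|_F$ over symmetric $M$ such that $\|M-\Sigma_0\|_*\le T$ and $M\preceq\hat H+2\tau I$ for all $\hat H\in\mathcal H_{\ell^{33}}$.
5. Let $U'$ consist of orthonormal eigenbases of all $\hat H-\hat\Sigma$ with $\hat H\in\mathcal H_{\ell^2}$, and their negatives. The *candidates* of an anchor with pilot mean $\hat c$ are the points $y=\hat c+\Lambda\bar u$ with $|y-\hat c|\le3\ell^{12}$. Here $\bar u$ ranges over averages of $\lceil\Lambda^2\ell^2\rceil$ elements of $U'$, with repetition allowed.
6. For each candidate $y$, use its anchor and the pilot $(y,\hat\Sigma)$. Average $\mathrm{Re}\,\hat G_0(\mathrm i)$ over $e^{\ell^{29}}$ draws $\theta\sim N(0,t^2I)$. Let $\mathrm{sc}(y)$ be the median of $e^\ell$ independent such averages.

**Output:** $\hat\Sigma$ and $\hat S=\{y:\mathrm{sc}(y)\ge e^{-124\ell}\max_{y'}\mathrm{sc}(y')\}$.

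---

### 5.2 Analysis of the Algorithm

**Theorem 2.** *Suppose $\Sigma\preceq I$ and $\nu$ is $(r,w)$-thick, with $r\le1$ and $\ell$ as in §4. Algorithm 1 costs $\exp(\ell^{O(1)})$. With probability at least $1-e^{-\ell}$, we have $\|\hat\Sigma-\Sigma\|_F\le\ell^{-4}$, and the Euclidean Hausdorff distance between $\hat S$ and $S$ is at most $32\rho$.*

**Proof:** Both windows satisfy (2), and both values of $b$ satisfy (8). All lists and samples have size $\exp(\ell^{O(1)})$. We use $O(\ell)$ events of high probability, including those of §5.3. Below, $h=\ell^{80}$ and $R=\ell^{81}$.

*The covariance.* By Lemmas 1 and 2, $\Sigma_0-\Sigma=E+Z$ with $E\succeq0$, $Tr(E)\le3\ell^{24}$ and $\|Z\|_*\le\ell^{-5}$. By Lemma 4(i), the feasible set of Step 4 contains the Frobenius ball of radius $\tau/\sqrt d$ around $\Sigma$. By Lemma 4(ii), every feasible $M$ satisfies $M\preceq\Sigma+10\tau I$. Since $\hat\Sigma$ is the projection of $\Sigma_0$ onto a convex set containing $\Sigma$,
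$$\|\hat\Sigma-\Sigma\|_F^2\le\langle\Sigma_0-\Sigma,\hat\Sigma-\Sigma\rangle\le10\tau T+\ell^{-5}\|\hat\Sigma-\Sigma\|_F.$$
Hence $\|\hat\Sigma-\Sigma\|_F\le\ell^{-4}/2$. It suffices to compute a feasible point within $\ell^{-4}/2$ of the minimizer, which the ellipsoid method does within the stated cost. Thus $A=\Sigma-\hat\Sigma$ satisfies
$$\|A\|_F\le\ell^{-4},\qquad\|A\|_*\le2T.\tag{12}$$

*The candidates cover $S$.* Let $a\in S$, and choose an anchor with $|\mu_0-a|\le3$. Its pilot mean $\hat c$ is within $1/\ell$ of the convex hull of $S\cap B(\mu_0,\ell^{12})$. Lemma 4(iii) with $b=\ell^2$ applies to $a$ and each point $a'$ of this set. By (11) and (12), every $\hat H\in\mathcal H_{\ell^2}$ satisfies
$$v^T(\hat H-\Sigma)v\le3\ell^{-4}+3R^2\|v\|_{U'}.$$
Consequently, for every unit $v$,
$$v^T(a-\hat c)\le\Lambda\|v\|_{U'}+2r+9/\ell.$$
By separation, $a-\hat c$ is within $2r+9/\ell$ of $\Lambda\,\mathrm{conv}(U')$.

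Every point of $\mathrm{conv}(U')$ is within $N^{-1/2}$ of an average of $N$ elements of $U'$. To see this, sample the elements independently from the convex combination and compute the variance (Maurey's argument [20]). So $a$ is within $10\rho$ of a point $y=\hat c+\Lambda\bar u$. This $y$ satisfies $|y-\hat c|\le3\ell^{12}$, so it is a candidate.

*The scores.* Fix a candidate $y$, with the origin at its anchor's $\mu_0$. Then $|y|\le5\ell^{12}$, so $(y,\hat\Sigma)$ is a pilot with bound $2T$. Put
$$\Gamma=(t^{-2}I+A)^{-1},\qquad z=\det(I+t^2A)^{-1/2},\qquad\kappa(y)=\mathbb E\,e^{-(\mu-y)^T\Gamma(\mu-y)/2}.$$
Since $\ell/4\le t^2\le\ell^3$, (12) gives $\frac12t^2I\preceq\Gamma\preceq2t^2I$ and $|\log z|\le8\ell^{27}$. The number $z$ is unknown, but it is the same for all candidates. We claim that
$$|\mathrm{sc}(y)/z-\kappa(y)|\le e^{-\ell^2}.\tag{13}$$

Consider one average in Step 6. By Lemma 3 with $\lambda=\ell^{15}$, all its draws are tame with high probability. Let $\psi=\phi(x+\mathrm i\Sigma\theta)$ if $\|\Sigma\theta\|_U\le K/h$, and let $\psi=0$ otherwise. Then $|\psi|\le1$ by (7). By Lemma 2 and (6), with high probability each $\hat G_0(\mathrm i)$ is within $e^{-\ell K/2}$ of
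$$Y(\theta)=e^{-\theta^TA\theta/2}\,\mathbb E_{\mu,\xi}[1_{\mathcal N}e^{\mathrm i\theta^T(\mu-y)}\psi].$$
We have $\mathbb E|Y|^2\le\det(I+2t^2A)^{-1/2}\le e^{16\ell^{27}}$. By Chebyshev's inequality, the average is within $e^{-\ell^{28}}$ of $\mathrm{Re}\,\mathbb EY$ with probability at least $3/4$. The median has this accuracy except with probability $\exp(-\Omega(e^\ell))$, which permits a union bound over all candidates.

Absorbing the factor $e^{-\theta^TA\theta/2}$ into the Gaussian density gives
$$\mathbb EY=z\,\mathbb E_\mu[1_{\mathcal N}J(\mu)],\qquad J(\mu)=\mathbb E_{\xi,\ \theta\sim N(0,\Gamma)}[e^{\mathrm i\theta^T(\mu-y)}\psi].$$
There are two cases.

If $|\mu-y|\le h/4$, then $\mathcal N$ holds. Except with probability $O(e^{-\ell^3})$, we have $\|x-x_0\|_U\le h/2$ and $\|\Sigma\theta\|_U\le K/h$. Then $|V(x+\mathrm i\Sigma\theta)|\le e^{-\ell^3}$, so $\psi=1+O(e^{-\ell^3})$. Hence
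$$J(\mu)=e^{-(\mu-y)^T\Gamma(\mu-y)/2}+O(e^{-\ell^3}).$$

If $|\mu-y|>h/4$, put $v=(\mu-y)/|\mu-y|$. Since $\Gamma\succeq I$, we can write $\theta=g+sv$ with independent $g\sim N(0,\Gamma-vv^T)$ and $s\sim N(0,1)$. Restricting to $\|\Sigma g\|_U\le\ell^4$ and $|s|\le\ell^2$ changes $J$ by $O(e^{-\ell^3})$. Up to a bounded factor, the remaining integral over $s$ is
$$\int_{-\ell^2}^{\ell^2}e^{\mathrm is|\mu-y|}\,\phi(x+\mathrm i\Sigma g+\mathrm is\Sigma v)\,e^{-s^2/2}\,ds.$$
Move the segment to $\mathrm{Im}\,s=1$. By (7), $|\phi|\le1$ on the resulting rectangle. The upper side contributes $O(e^{-h/4})$, and the vertical sides contribute $O(e^{-\ell^4/2})$. So $J(\mu)=O(e^{-\ell^3})$. The integrand of $\kappa(y)$ is also $O(e^{-\ell^3})$ in this case. This proves (13).

*The selection.* If $y$ is within $10\rho$ of $S$, thickness gives $\kappa(y)\ge we^{-t^2(11\rho)^2}\ge e^{-122\ell}$. If $y$ is at least $32\rho$ from $S$, then $\kappa(y)\le e^{-256\ell}$. By (13), the largest score lies between $ze^{-123\ell}$ and $2z$. So the output keeps every candidate of the first kind and none of the second. □

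### 5.3 Approach to Find the Windows

**Lemma 5.** *For $\ell^7\le h_0\le e^\ell$, an $(h_0,\ell h_0)$-window can be computed at cost $\exp(\ell^{O(1)})$, with failure probability $O(\ell e^{-2\ell})$.*

**Proof:** Put $h_j=4^jh_0$ and $R_j=16^j\ell h_0$. Start at $j=\lceil\log_4(2\sqrt d)\rceil$. Then $2\sqrt d\,h_j\le R_j\le e^{3\ell}$, so the signed coordinate vectors form an $(h_j,R_j)$-window. We show how to lower $j$ by one.

Let $U$ be the current window, with $(h,R)=(h_j,R_j)$. Take $K=2\ell^6$, $\tau=1$, $b=256\ell/R$, new anchors and their basic pilots. Conditions (2) and (8) hold. Form $U^+$ by adding to $U$ an orthonormal eigenbasis of each matrix in $\mathcal H_b$, with both signs. Each step adds $e^{O(\ell^2)}$ vectors, so the total stays below $e^{\ell^3}$.

Suppose $a,a'\in S$ satisfy $\|a-a'\|_{U^+}\le h/2$ and $|a-a'|>R/16$. Put $v=(a-a')/|a-a'|$. Lemma 4(iii) gives a matrix with $v^T\hat Hv=\Omega(R^2/\ell)$. By Lemma 4(i) and (11) with $\eta=2$, one of its added eigenvectors $u$ has $|u^Tv|=\Omega(\ell^{-1/2})$. Since $R\ge\ell h$,
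$$|u^T(a-a')|=\Omega(\sqrt\ell\,h)>h/2,$$
a contradiction. Hence $U^+$ is an $(h/4,R/16)$-window. □

### 5.4 Approach to Find an Initial Metric

It remains to remove the assumption $\Sigma\preceq I$. We shrink an upper bound on $\Sigma$ repeatedly. Distant parts of the support are temporarily discarded, so that the number of steps does not depend on its diameter.

---

**Algorithm 2.** Find a matrix comparable to $\Sigma$

**repeat**

1. Let $B_0$ be twice the sample covariance of $e^{10\ell}$ accepted samples, and put $B=B_0$. Initially all samples are accepted.
2. Do the following $10\ell$ times: run Algorithm 1 on $B^{-1/2}x$ for accepted samples $x$, and replace $B$ by $B^{1/2}(\hat\Sigma+I/8)B^{1/2}$.
3. If $B_0\preceq e^{10\ell}B$, **return** $B$.
4. Draw an accepted sample $x_0$, and draw $s$ uniformly from $[3e^\ell,e^{4\ell}]$. From now on, also reject samples with $|x-x_0|_B>s$, for this $x_0$, $s$ and $B$.

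---

**Lemma 6.** *Let $\Sigma\succ0$ be arbitrary, let $\nu$ be $(r,w)$-thick with $r\le1$, and let $\ell\ge\ell_0+2\log(d/w)$. With probability at least $0.98$, Algorithm 2 returns $B$ with $\Sigma\preceq B\preceq2\Sigma$, at cost $\exp(\ell^{O(1)})$.*

**Proof:** With high probability, all of $\exp(\ell^{O(1)})$ samples have $|\xi|_\Sigma\le e^\ell$. We show inductively that such a sample is accepted exactly when $\mu\in S'$, for a nonempty $S'\subseteq S$ at $\Sigma$-distance more than 1 from $S\setminus S'$. We may therefore couple the algorithm with one that accepts according to $\mu$. Its accepted samples follow our model with the same $\Sigma$ and an $(r,w)$-thick latent law, and the acceptance rate is at least $w$.

Let $\Sigma_t\succeq\Sigma$ be the covariance of the accepted samples. For $a\in S'$ and any $v$, thickness gives
$$|v^T(a-\mathbb E\mu)|\le(v^T\Sigma v)^{1/2}+(v^T\Sigma_tv/w)^{1/2}.$$
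So every standardized projection of $x$ has fourth moment $O(w^{-2})$. Chebyshev's inequality in whitened coordinates gives $\Sigma_t\preceq B_0\preceq4\Sigma_t$ with high probability.

By Theorem 2, each update in Step 2 replaces $B\succeq\Sigma$ by a matrix between $\Sigma$ and $\Sigma+B/4$. At the end of that step,
$$\Sigma\preceq B\preceq\tfrac43\Sigma+4^{-10\ell}B_0.$$
If the test in Step 3 passes, it follows that $B\preceq2\Sigma$.

Otherwise $\Sigma_t\not\preceq e^{10\ell}B/4$, so $S'$ has $B$-diameter at least $e^{5\ell}/3$. The set $S'$ is covered by at most $1/w$ balls of $B$-radius 2. Thus, except with probability $e^{-\ell}$, the radius $s$ differs by more than $2e^\ell$ from every $|a-x_0|_B$ with $a\in S'$. The new rule then accepts exactly the latent set
$$S''=\{a\in S':|a-x_0|_B\le s\}.$$
This set contains the latent point of $x_0$. Its distance from $S'\setminus S''$ is at least $4e^\ell$ in the $B$-norm, and hence in the $\Sigma$-norm. This continues the induction.

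The $B$-diameter of $S''$ is at most $2e^{4\ell}$, so $S''\ne S'$. By thickness, the cut removes $\nu$-mass at least $w$. There are therefore at most $1/w$ rounds, and the total failure probability is $O(\ell e^{-\ell}/w)\le0.02$. □

**Proof of Theorem 1:** Take $\ell=\ell_0/\varepsilon+2\log(d/w)$, and abort if the cost exceeds its bound. Compute $B$ by Algorithm 2. Then run Algorithm 1 on $B^{-1/2}x$ without rejecting any samples, and transform its output back.

The transformed noise covariance lies between $I/2$ and $I$. By Theorem 2, the relative Frobenius error is at most $2\ell^{-4}$, and the Hausdorff distance in $|\cdot|_\Sigma$ is at most $32\sqrt2\,(r+1/\ell)$. This proves (a) and (b).

For (c), let $p_y$ be the density of $N(y,\hat\Sigma)$. Moving each latent point to a nearest point of $\hat S$ defines a mixture $p^*$ of these densities. The two bounds just proved and joint convexity of the divergence give $\mathrm{KL}(p\|p^*)=O((r+1/\ell)^2)$.

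Let $N=|\hat S|$, and let $\bar p$ be the uniform mixture of the $p_y$. For a probability vector $\alpha$, put
$$p_\alpha=(1-1/\ell)\sum_y\alpha_yp_y+\bar p/\ell.$$
The function $\log(p_\alpha/\bar p)$ takes values in $[-\log\ell,\log N]$. It is concave in $\alpha$ and $N\ell$-Lipschitz for the 1-norm. By Hoeffding's inequality and a net of the simplex, $(N\ell)^{O(1)}$ samples estimate its mean within $1/\ell$ for all $\alpha$, with probability at least $0.99$.

Maximize the empirical mean to accuracy $1/\ell$, and let $\hat p$ be the resulting mixture. Some $p_\alpha$ is at least $(1-1/\ell)p^*$ everywhere, so
$$\mathrm{KL}(p\|\hat p)\le\mathrm{KL}(p\|p^*)+O(1/\ell)\le Cr^2+\varepsilon.$$
The failure probabilities sum to less than $0.1$. □

## 6 Conclusion

Under a lower bound on local mass, a latent manifold or set of class centers can be separated from Gaussian noise of arbitrary unknown covariance in quasi-polynomial time, at any fixed accuracy in the noise metric. Shift-invariant scatter matrices with signed weights yield the neighborhoods, the noise covariance and candidate points for the support. Our exponent $C$ is in the hundreds, and we report no experiments. Reducing it, and treating non-Gaussian noise, remain open.

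## References

1. Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P.K., Steurer, D.: Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438
2. Barak, B., Kelner, J., Steurer, D.: Dictionary learning and tensor decomposition via the sum-of-squares method. In: STOC (2015)
3. Brubaker, S.C., Vempala, S.: Isotropic PCA and affine-invariant clustering. In: FOCS (2008)
4. Buhai, R.-D., Steurer, D.: Beyond parallel pancakes: Quasi-polynomial time guarantees for non-spherical Gaussian mixtures. In: COLT (2023)
5. Bui, Q.D.: Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146
6. Capitao-Miniconi, J., Gassiat, É., Lehéricy, L.: Support and distribution inference from noisy data. Preprint (2023)
7. Chen, S., Kontonis, V., Shah, K.: Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893
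8. Diakonikolas, I., Kane, D.M.: Small covers for near-zero sets of polynomials and learning latent variable models. In: FOCS (2020)
9. Diakonikolas, I., Kane, D.M., Karmalkar, S., Lee, J.C.H., Pittas, T.: On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251
10. Do, N.T., Dao, Q.H.: Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890
11. Fefferman, C., Ivanov, S., Lassas, M., Narayanan, H.: Fitting a manifold to data in the presence of large noise. Preprint (2023)
12. Gassiat, É., Le Corff, S., Lehéricy, L.: Deconvolution with unknown noise distribution is possible for multivariate signals. Annals of Statistics 50 (2022)
13. Gatmiry, K., Kelner, J., Lee, H.: Learning mixtures of Gaussians using diffusion models. Preprint (2024)
14. Genovese, C., Perone-Pacifico, M., Verdinelli, I., Wasserman, L.: Manifold estimation and singular deconvolution under Hausdorff loss. Annals of Statistics 40 (2012)
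15. Goyal, N., Vempala, S., Xiao, Y.: Fourier PCA and robust tensor decomposition. In: STOC (2014)
16. He, X., Niyogi, P.: Locality preserving projections. In: NIPS (2003)
17. Kamath, G., Li, J., Singhal, V., Ullman, J.: Privately learning high-dimensional distributions. In: COLT (2019)
18. Matias, C.: Semiparametric deconvolution with unknown noise variance. ESAIM: Probability and Statistics 6 (2002)
19. Nie, F., Cai, X., Huang, H.: Flexible shift-invariant locality and globality preserving projections. In: ECML PKDD, LNCS 8725, pp. 485–500 (2014)
20. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle (1980–1981)
21. Tan, Y.S., Vershynin, R.: Polynomial time and sample complexity for non-Gaussian component analysis: Spectral methods. In: COLT (2018)
22. Wu, Y., Yang, P.: Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics 48 (2020)
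23. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154
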